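# Exact Comparison of Sparsity Promoting Functions in $J$-Minimization with Results on Equivalence and Rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much sparsity can be lost when one separable concave penalty is replaced by another in noiseless sparse recovery. For any two penalties, and any lower bound on the nonzero entries of the signal, we give an exact formula for the worst-case factor over all measurement matrices. When $l_p$ is replaced by a penalty with scale function $g$ and the amplitudes are unrestricted, the factor is $1+\frac12\sup_{y\ge1}(g(y)-y^p)$. The general formula yields a necessary and sufficient condition for one null space constant (NSC) to be at most another on every matrix. It also leads to a dichotomy: among penalties whose elasticity has limits at $0$ and $\infty$, each one either has exactly the NSCs of some $l_p$ or is determined by its NSCs up to rescaling. Penalties with monotonic elasticity are all of the first kind. Under a positive lower bound on the amplitudes, penalties with non-increasing elasticity are ordered by an explicit crossing condition.

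## 1. Introduction

### 1.1 Overview

Let $\Phi\in\mathbb R^{M\times N}$ be a measurement matrix and let $x\in\mathbb R^N$ be sparse. Given a concave penalty $f$, the method of $J$-minimization estimates $x$ by solving

$$P_f:\quad \min_{w\in\mathbb R^N} J(w)=\sum_{i=1}^N f(w_i)\quad\text{s.t.}\quad \Phi w=\Phi x .$$

Many penalties are in use, such as $|x|^p$, the Lorentzian function $\ln(1+|x|^p)$ and the concave exponential $1-e^{-|x|^p}$. They are usually compared through simulations or through separate sufficient conditions for recovery. Neither approach settles whether success with one penalty implies success with another on the same matrix.

### 1.2 Relevant literature on the comparison of penalties

The basic comparison result is due to Gribonval and Nielsen [2]. If $f=a\circ h$, where $a$ is non-decreasing and $a(u)/u$ is non-increasing, then the NSC of $f$ is at most that of $h$. In particular, every penalty lies between $l_0$ and $l_1$. Chen and Gu proved that weakly convex penalties have the NSC of $l_1$ [4], and they studied how the NSC of $l_p$ depends on $p$ [5]. Liu, Jin and Gu [3, Section IV] gave further comparison rules, including conditions on $f$ near $0$ and $\infty$ under which $l_p$ is at least as good as $f$ in probability. Tran and Webster [6] extended the comparison with $l_1$ to non-separable penalties. Woodworth and Chartrand [7] gave recovery conditions that depend on amplitudes. These comparison rules are sufficient conditions. We know of no characterization of the order between penalties, and of no exact measure of the loss when the order fails.

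Mukhopadhyay [1] bounded the NSC of a general penalty using its *scale function* $g(y)=\sup_{t>0}f(ty)/f(t)$. This function is easy to compute when the *elasticity* $\psi(x)=xf'(x)/f(x)$ is monotonic. That paper also shows that the three penalties above have equal NSCs when the null space is a line. Yet its experiment with a $2\times3$ matrix shows them behaving differently on $1$-sparse signals of large amplitude. These observations suggest three questions.

1. If $P_h$ recovers all $K$-sparse signals, what sparsity must $P_f$ recover with the same matrix?
2. Is every penalty equivalent to some $l_p$? If not, how much of a penalty do its NSCs determine?
3. How are the common penalties ordered on signals whose nonzero entries are bounded away from zero?

### 1.3 Contribution and Organization

Section 2 contains definitions and lemmas. Section 3 answers the first question for every pair of penalties. Section 4 gives closed forms when one penalty is $l_p$ and answers the second question. Section 5 answers the third for non-increasing elasticities. Section 6 gives examples, including two penalties with the same scale function, each of which beats the other by an unbounded factor. The longer proofs are in the Appendix.

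Several ideas are borrowed. The use of separation to turn a universal comparison into a mixing condition follows Blackwell [9]. The hulls of dilates in Section 2.5 come from the theory of Orlicz sequence spaces of Lindenstrauss and Tzafriri [8, Section 4.a]. Lemma 2.4 is an analogue of their result on powers in such hulls, and we prove it by an integral argument of Datko's type [11].

## 2. Preliminaries

### 2.1 Notations

All matrices are real and have a nonzero null space $\mathcal N(\Phi)$. For $z\in\mathbb R^N$, the numbers $z_1^*\ge z_2^*\ge\cdots$ are the magnitudes of its entries in decreasing order, with $z_i^*=0$ for $i>N$. We write $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. For functions $u,v$ on $(0,\infty)$, the notation $u\preceq v$ means

$$u\ge v\ \text{ on }(0,1],\qquad u\le v\ \text{ on }[1,\infty).$$

Functions defined for positive arguments are given the value $0$ at $0$.

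### 2.2 Definitions

**Definition 2.1.** A *penalty* is an even function $f$ with $f(0)=0$ and $f(x)>0$ for $x\neq0$, which is non-decreasing and concave on $[0,\infty)$.

This class contains the sparsity promoting functions of [1]. It also allows corners, flat parts and a jump at $0$. A penalty is continuous on $(0,\infty)$, and $f(x)/x$ is non-increasing there. We write $l_p$ for $|x|^p$ when $0<p\le1$, and $l_0$ for $\mathbf 1_{\{x\ne0\}}$.

**Definition 2.2.** The NSC of $f$ is

$$\gamma_f(\Phi,K)=\sup_{z\in\mathcal N(\Phi)\setminus\{0\}}\frac{\sum_{i\le K}f(z_i^*)}{\sum_{i>K}f(z_i^*)}\in(0,\infty].$$

Two penalties are *equivalent* if their NSCs agree for all $\Phi$ and $K$.

**Definition 2.3.** Let $\lambda\ge0$. A vector has *floor* $\lambda$ if all its nonzero entries have magnitude at least $\lambda$. The *breakdown sparsity* $k_f^\lambda(\Phi)$ is the least $K$ for which some $K$-sparse $x$ with floor $\lambda$ is not the unique solution of $P_f$. The *exchange rate* is

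$$R_\lambda(f,h)=\inf\Big\{R\ge0:\ \sup_\Phi\big[k_h^\lambda(\Phi)-R\,k_f^\lambda(\Phi)\big]<\infty\Big\},$$

where $\Phi$ ranges over matrices of all sizes and $\inf\emptyset=\infty$.

Thus $R_\lambda(f,h)$ is the worst-case factor of sparsity lost by using $f$ in place of $h$. The case $\lambda=0$ is ordinary uniform recovery.

### 2.3 Two useful lemmas

**Lemma 2.1** ([10], Theorems 3.4, 3.23 and 3.25). The following hold in a real locally convex Hausdorff space.

1. A compact convex set and a disjoint closed convex set are separated, with a positive gap, by a continuous linear functional.
2. A nonempty compact convex set has an extreme point.
3. If a compact set $E$ has a compact closed convex hull, then all extreme points of that hull lie in $E$.

For a penalty $f$ and a floor $\lambda$, put

$$F(a)=f(a\vee\lambda)-f\big((\lambda-a)\vee0\big),\qquad a\ge0.$$

The function built in the same way from $h$ is denoted by $H$. The function $F$ is non-negative and non-decreasing, and it equals $f$ on $[\lambda,\infty)$. For $\lambda>0$, concavity gives

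$$F(a)\le af(\lambda)/\lambda\le f(a),\qquad 0\le a\le\lambda. \tag{1}$$

In particular $F\le f$.

**Lemma 2.2.** One has $k_f^\lambda(\Phi)\le K$ if and only if some nonzero $z\in\mathcal N(\Phi)$ satisfies

$$\sum_{i\le K}F(z_i^*)\ge\sum_{i>K}f(z_i^*). \tag{2}$$

We call such a $z$ a *witness* for $f$ at order $K$. For $\lambda=0$ the lemma is the null space property of [2].

*Proof.* The function $u\mapsto f(u)-f((u-a)\vee0)$ is non-decreasing on $[0,a]$. By concavity it is non-increasing on $[a,\infty)$. Hence $f(x_i)-f(x_i+z_i)\le F(|z_i|)$ whenever $|x_i|\ge\lambda$. Equality holds when $|x_i|=|z_i|\vee\lambda$ and $x_iz_i\le0$.

It follows that some $K$-sparse $x$ with floor $\lambda$ satisfies $J(x+z)\le J(x)$ if and only if

$$\sum_{i\in S}(F+f)(|z_i|)\ge\sum_{i=1}^Nf(z_i)$$

for some $S$ with $|S|\le K$. The left side is largest when $S$ indexes the $K$ largest magnitudes, and this gives (2). ∎

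### 2.4 Elasticity and the scale function

The *dilates* of $f$ are the functions $f_t(x)=f(tx)/f(t)$, $t>0$. As in [1], the scale function is $g(y)=\sup_tf_t(y)$, the elasticity is $\psi(x)=xf'(x)/f(x)$, and $L_\psi=\sup\psi$. Here $f'$ is the right derivative. We have

$$\ln f_t(y)=\int_1^y\psi(tu)\,\frac{du}{u}. \tag{3}$$

Consequently $g(y)\le y^p$ for all $y\ge1$ if and only if $L_\psi\le p$. For the forward implication, differentiate $f_t(y)\le y^p$ from the right at $y=1$.

Since $g$ is non-decreasing and submultiplicative, Fekete's lemma shows that

$$\kappa=\lim_{y\to\infty}\frac{\ln g(y)}{\ln y}=\inf_{y>1}\frac{\ln g(y)}{\ln y}$$

exists. This is the classical upper dilation index of $f$, and $0\le\kappa\le L_\psi\le1$.

### 2.5 The hull of the dilates

Let $E(f)$ be the closure of $\{f_t:t>0\}$ under pointwise convergence on $(0,\infty)$, and let $C(f)$ be its closed convex hull. Each $u\in C(f)$ is non-decreasing, has $u(x)/x$ non-increasing, and satisfies $x\wedge1\le u(x)\le x\vee1$. So $C(f)$ is compact and equicontinuous on compact intervals. Its topology is therefore the metrizable topology of locally uniform convergence.

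If $\mathcal N(\Phi)$ contains a nonzero $K$-sparse vector, all NSCs of order $K$ are infinite. We disregard this case when comparing NSCs. Otherwise, for nonzero $z\in\mathcal N(\Phi)$, put

$$r_z(u)=\frac{\sum_{i\le K}u(z_i^*/z_K^*)}{\sum_{i>K}u(z_i^*/z_K^*)}.$$

**Lemma 2.3.** One has $\gamma_f(\Phi,K)=\sup_z\max_{u\in C(f)}r_z(u)$. Moreover, for positive functions, $u\preceq v$ implies $r_z(u)\le r_z(v)$.

*Proof.* The number $r_z(f_t)$ is the ratio in Definition 2.2 for the null vector $tz/z_K^*$. After clearing the denominator, an inequality $r_z(u)\le\gamma$ is linear in $u$, so it passes from the dilates to $C(f)$. The last claim holds because the arguments in the numerator are at least $1$ and those in the denominator are at most $1$. ∎

**Lemma 2.4.** The function $x^\kappa$ belongs to $C(f)$.

*Proof.* See Appendix A. ∎

## 3. The exchange rate between two penalties

Fix $\lambda\ge0$. For $t>0$, the *profile* of $h$ at scale $t$ is the pair $\pi_t=(\pi_t^+,\pi_t^-)$ given by

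$$\pi_t^+(x)=\frac{2H(tx)}{H(t)+h(t)}\quad(x\ge1),\qquad \pi_t^-(x)=\frac{2h(tx)}{H(t)+h(t)}\quad(0<x\le1).$$

Let $\mathcal P_\lambda(h)$ be the pointwise closed convex hull of the profiles. Every $\varphi\in\mathcal P_\lambda(h)$ has non-negative, non-decreasing components, and

$$\varphi^+(1)+\varphi^-(1)=2,\qquad \varphi^+(1)\le1\le\varphi^-(1),\qquad \varphi^+(x)\le2x. \tag{4}$$

Thus $\mathcal P_\lambda(h)$ is compact by Tychonoff's theorem. When $\lambda=0$, the two components of $\pi_t$ are the two halves of $h_t$, and we identify $\mathcal P_0(h)$ with $C(h)$.

**Definition 3.1.** A number $D\ge0$ is *admissible* for $(f,h)$ if for every $c>0$ there are $\varphi\in\mathcal P_\lambda(h)$ and $\eta\in\mathbb R$ such that

$$\varphi^-(x)\le\eta f(cx)\quad(0<x\le1),\qquad \eta F(cx)\le\varphi^+(x)+D\quad(x\ge1). \tag{5}$$

The *defect* $D_\lambda(f,h)\in[0,\infty]$ is the infimum of the admissible numbers.

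Put $x_0=1\vee(\lambda/c)$. The first inequality of (5) at $x=1$ and the second at $x=x_0$ give

$$1/f(c)\le\eta\le(2x_0+D)/f(cx_0). \tag{6}$$

For fixed $c$, the solution sets of (5) are therefore compact and nested in $D$. Hence a finite defect is itself admissible. We can now state the main result.

**Theorem 3.1.** For all penalties $f,h$ and every $\lambda\ge0$,

$$R_\lambda(f,h)=1+\tfrac12D_\lambda(f,h).$$

More precisely, write $D=D_\lambda(f,h)$.

1. If $D<\infty$, then every matrix satisfies $k_h^\lambda(\Phi)\le(1+D/2)\,k_f^\lambda(\Phi)+1$.
2. If $0\le d<D$, then there are arbitrarily large $K$ and matrices $\Phi$ with $k_f^\lambda(\Phi)\le K$ and $k_h^\lambda(\Phi)>(1+d/2)K$. When $\lambda=0$, they also satisfy $\gamma_h(\Phi,K)<1\le\gamma_f(\Phi,K)$.

*Proof.* See Appendix B. ∎

The case of zero defect characterizes the order between NSCs.

**Corollary 3.1.1.** For penalties $f,h$, the following are equivalent.

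1. $\gamma_f(\Phi,K)\le\gamma_h(\Phi,K)$ for all $\Phi$ and $K$.
2. $R_0(f,h)=1$.
3. For every $c>0$ there is $\varphi\in C(h)$ with $f_c\preceq\varphi$.
4. For every $u\in C(f)$ there is $\varphi\in C(h)$ with $u\preceq\varphi$.

*Proof.* If $D_0(f,h)>0$, then Theorem 3.1(2) with $d=0$ contradicts statement 1. So 1 implies 2.

For $\lambda=D=0$, evaluating (5) at $x=1$ forces $\eta=1/f(c)$. Then (5) says exactly that $f_c\preceq\varphi$. So 2 and 3 are equivalent.

The set of pairs $(u,\varphi)\in C(f)\times C(h)$ with $u\preceq\varphi$ is compact and convex, and so is its first projection. Hence 3 implies 4. Lemma 2.3 shows that 4 implies 1. ∎

We make two remarks.

**1)** There is a gap between no loss and proportional loss. If $k_h^\lambda\ge k_f^\lambda+2$ on a single matrix, then $D>0$. The difference is then proportional to the sparsity along some sequence of matrices.

**2)** The matrices built in Appendix B have $O(K)$ columns and a one-dimensional null space. The same separation occurs for strongly undersampled matrices. Take the direct sum with a matrix that has $N'\gg K$ columns, $O(K\ln N')$ rows and the $l_1$ null space property of order $\lceil(1+d/2)K\rceil$ [12, Chapter 9]. Every penalty succeeds at that order on this block [2], and the breakdown sparsity of a direct sum is the minimum over its blocks. The implied constants depend only on $f,h,\lambda,d$.

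## 4. Comparison with $l_p$ and rigidity

In this section $\lambda=0$. Both exchange rates between $f$ and $l_p$ depend only on the scale function.

**Theorem 4.1.** For every penalty $f$ and every $p\in[0,1]$,

$$R_0(f,l_p)=1+\frac12\sup_{y\ge1}\big(g(y)-y^p\big),\qquad R_0(l_p,f)=\begin{cases}1,&p\le\kappa,\\ \infty,&p>\kappa.\end{cases}$$

*Proof.* The set $C(l_p)$ consists of $x^p$ alone. If $D$ is admissible for $(f,l_p)$, then (5) gives $\eta f(c)\ge1$. Hence $f_c(y)\le y^p+D$ for all $c>0$ and $y\ge1$.

Conversely, suppose $g(y)\le y^p+D$ for $y\ge1$. For $c>0$ and $0<b\le1\le a$,

$$\frac{b^p}{f(cb)}\,f(ca)\le b^pg(a/b)\le a^p+D.$$

So $\eta=\sup_{0<b\le1}b^p/f(cb)$ is finite and satisfies (5). Theorem 3.1 now gives the first formula.

If $D$ is admissible for $(l_p,f)$, then (5) with $c=1$ gives $y^p\le\varphi(y)+D\le g(y)+D$ for $y\ge1$. This forces $p\le\kappa$. If $p\le\kappa$, then $x^p\preceq x^\kappa$, and Lemma 2.4 and Corollary 3.1.1 give $R_0(l_p,f)=1$. ∎

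**Corollary 4.1.1.** For every penalty $f$ and all $\Phi,K$,

$$\gamma_{l_\kappa}(\Phi,K)\le\gamma_f(\Phi,K)\le\gamma_{l_{L_\psi}}(\Phi,K).$$

For no $f$ can either exponent be improved. The penalty $f$ is equivalent to $l_p$ if and only if $g(y)=y^p$ for all $y\ge1$. In particular, every penalty with monotonic elasticity is equivalent to $l_{L_\psi}$.

*Proof.* By Theorem 4.1 and Corollary 3.1.1, the inequality $\gamma_f\le\gamma_{l_p}$ holds universally exactly when $p\ge L_\psi$. Likewise $\gamma_{l_p}\le\gamma_f$ holds universally exactly when $p\le\kappa$. These conditions say, respectively, that $g(y)\le y^p$ and that $g(y)\ge y^p$ on $[1,\infty)$. A monotonic $\psi$ tends to $L_\psi$ at $0$ or at $\infty$, and then (3) gives $g(y)=y^{L_\psi}$ for $y\ge1$. ∎

The upper inequality also follows from the composition rule of [2]. The last statement identifies the NSC of every example in [1] on every matrix. For instance, the continuous mixed norm $\int|x|^p\,d\nu(p)$ is equivalent to $l_{p_2}$, where $p_2$ is the largest point of the support of $\nu$.

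We next classify all penalties up to equivalence.

**Definition 4.1.** Let $B(f)$ be the set of extreme points of $C(f)$ that are maximal in $C(f)$ for $\preceq$. Call $f$ *regular* if every member of $E(f)$ is a dilate of $f$ or a power of $x$.

By (3), a penalty is regular if $\psi$ has limits at $0$ and $\infty$. It is also regular if $\psi$ is periodic in $\ln x$.

**Theorem 4.2.**

1. Two penalties $f,h$ are equivalent if and only if $B(f)=B(h)$.
2. Two regular penalties $f,h$ are equivalent if and only if both are equivalent to the same $l_p$, or $h(x)=af(bx)$ for some $a,b>0$.
3. If $\psi$ has limits $p_0$ at $0$ and $p_\infty$ at $\infty$, then $f$ is equivalent to some $l_p$ if and only if $L_\psi=p_0\vee p_\infty$.

*Proof.* See Appendix C. ∎

Thus, if the elasticity approaches its supremum at one end of $(0,\infty)$, the NSCs record only the number $L_\psi$. If it rises above both end limits, however slightly, the NSCs determine the whole function among regular penalties, up to the choice of units.

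## 5. Signals with a positive floor and functions with monotonic elasticity

Corollary 4.1.1 shows that NSCs cannot distinguish penalties with monotonic elasticity and the same $L_\psi$. For non-increasing elasticities, a positive floor does distinguish them.

**Theorem 5.1.** Let $\lambda>0$, and let $f$ and $h$ have non-increasing elasticities. Suppose that $h$ is not linear on $[0,\lambda]$. The following are equivalent.

1. $k_f^\lambda(\Phi)\ge k_h^\lambda(\Phi)$ for every $\Phi$.
2. $R_\lambda(f,h)=1$.
3. $f_\lambda\preceq h_\lambda$. That is, after scaling so that $f(\lambda)=h(\lambda)$, one has $f\ge h$ on $[0,\lambda]$ and $f\le h$ on $[\lambda,\infty)$.

The implication from 3 to 1 holds for an arbitrary penalty $h$.

*Proof.* See Appendix D. ∎

**Corollary 5.1.1.** Let $0<p\le1$ and $\lambda>0$. Put $f^a=|x|^p$, $f^b=\ln(1+|x|^p)$ and $f^c=1-e^{-|x|^p}$. Then

$$k_{f^a}^\lambda(\Phi)\le k_{f^b}^\lambda(\Phi)\le k_{f^c}^\lambda(\Phi)$$

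for every $\Phi$. In each of the two inequalities, the left side can equal $1$ while the right side is arbitrarily large.

*Proof.* See Appendix D. ∎

We make two remarks.

**1)** Corollary 5.1.1 extends the advantage over $l_p$ seen in the experiment of [1] to all matrices and sparsities. It also ranks the other two penalties, although all three have identical NSCs.

**2)** Consider penalties with non-increasing elasticity that are linear on no interval $[0,\lambda]$. Two of them have the same breakdown sparsities at one positive floor only if they are proportional. Also, $f$ is at least as good as $h$ at every positive floor exactly when $f/h$ is non-increasing. In this setting the monotonicity behind the composition rule of [2] is therefore necessary.

## 6. Examples

### 6.1 A finite exchange rate larger than one

Let $f(x)=\mathbf 1_{\{x\ne0\}}+8(|x|\wedge1)$. For $y\ge1$, the ratio $f_t(y)$ is largest at $t=1/y$. Hence

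$$g(y)=\frac{9y}{y+8},\qquad \kappa=0,\qquad L_\psi=\frac89 .$$

With $w=\sqrt y$,

$$2-\big(g(y)-\sqrt y\big)=\frac{(w-4)^2(w+1)}{w^2+8}.$$

Theorem 4.1 gives $R_0(f,l_{1/2})=2$ and $R_0(f,l_0)=5$. It also gives $R_0(l_p,f)=\infty$ for every $p>0$.

So replacing $l_{1/2}$ by $f$ loses at most a factor of two, up to one unit, and can gain an arbitrarily large factor. The loss is attained when the null space is spanned by a vector with $K$ entries equal to $1$ and $6K$ entries equal to $1/16$. There $k_f^0=K$ and $k_{l_{1/2}}^0=2K$.

### 6.2 Mixtures of dilates are needed

For a smooth positive function $f$ with elasticity $\psi$,

$$x^2f''/f=x\psi'-\psi(1-\psi). \tag{7}$$

Let $f(x)=\sqrt x\,\exp(-\tfrac1{10}\cos\ln x)$ for $x>0$. Its elasticity is $\tfrac12+\tfrac1{10}\sin\ln x$, so (7) shows that it defines a penalty. Here $\kappa=1/2$, and therefore $\gamma_{l_{1/2}}\le\gamma_f$ on every matrix.

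However, for each $u\in E(f)$, the ratio $u(x)/\sqrt x$ is non-constant and periodic in $\ln x$. Hence $\sqrt x\preceq u$ fails for every such $u$. The convex hull in Corollary 3.1.1 cannot be replaced by the dilates and their limits.

### 6.3 The scale function does not determine the performance

Put $A(x)=4+\ln(1+x)$, and for $x>0$ let

$$f(x)=\sqrt x\,A(x),\qquad h(x)=\frac1{f(1/x)}=\frac{\sqrt x}{A(1/x)}.$$

**Proposition 6.1.** These functions define penalties with the same scale function, and $R_0(f,h)=R_0(h,f)=\infty$.

*Proof.* See Appendix E. ∎

The scale function thus determines every exchange rate with $l_p$, but it does not determine the breakdown sparsity of a given matrix even up to a constant factor.

## 7. Conclusion

We found the exact worst-case exchange rate between any two separable concave penalties, with or without an amplitude floor. It characterizes the order between NSCs, gives the best comparison with $l_p$ in both directions, and leads to a classification of penalties up to equivalence. These results concern global minimizers and the worst case over matrices. They do not determine the size of the gaps for a given random ensemble or the behavior of particular algorithms.

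## Appendix

### A. Proof of Lemma 2.4

For $q>\kappa$, define

$$W(t)=\int_1^\infty f(ts)s^{-q-1}\,ds=t^q\int_t^\infty f(u)u^{-q-1}\,du .$$

The integral converges because $f(ts)\le f(t)g(s)$ and $g(s)=s^{\kappa+o(1)}$. We have $W\ge f/q$ and $tW'/W=q-f/W$.

Let $a=\inf_tf(t)/W(t)$. If $a>0$, then for $t>0$ and $y\ge1$,

$$\frac{f(ty)}{f(t)}\le\frac{qW(ty)}{aW(t)}\le\frac qa\,y^{q-a},$$

so $\kappa\le q-a$. Thus $a\le q-\kappa$ in all cases. Choose $t$, depending on $q$, with $f(t)/W(t)\le2(q-\kappa)$.

The function $w_q(x)=W(tx)/W(t)$ is the average of the dilates $f_{ts}$ under the probability measure $f(ts)s^{-q-1}ds/W(t)$ on $[1,\infty)$. Hence $w_q\in C(f)$. A change of variables gives

$$w_q(x)=x^q\left(1-\frac{f(t)}{W(t)}\int_1^xf_t(s)s^{-q-1}\,ds\right).$$

For fixed $x>0$, the integral stays bounded as $q\downarrow\kappa$, since $0\le f_t(s)\le s\vee1$. Therefore $w_q(x)\to x^\kappa$, and the limit belongs to the closed set $C(f)$. ∎

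### B. Proof of Theorem 3.1

#### B.1 Upper bound

Let $K=k_f^\lambda(\Phi)$, and let $z$ be a witness for $f$ at order $K$. Put $K'=\lfloor(1+D/2)K\rfloor+1$, so that $2(K'-K)>DK$. We find a witness for $h$ at order $K'$.

If $z_{K'}^*=0$, then $z$ is one. Otherwise put $c=z_{K'}^*$ and $x_i=z_i^*/c$. Then $x_i\ge1$ for $i\le K'$ and $x_i\le1$ for $i>K'$. Take $\varphi$ and $\eta$ satisfying (5). By (6), $\eta>0$. For $K<i\le K'$ we have

$$\eta f(z_i^*)\ge\eta f(c)\ge\varphi^-(1),\qquad \varphi^+(x_i)\ge\varphi^+(1).$$

Together with (2) and (5), these inequalities give

$$\begin{aligned}
\sum_{i>K'}\varphi^-(x_i)&\le\eta\sum_{i>K'}f(z_i^*)\\
&\le\eta\sum_{i\le K}F(z_i^*)-\eta\sum_{K<i\le K'}f(z_i^*)\\
&\le\sum_{i\le K}\varphi^+(x_i)+DK-(K'-K)\varphi^-(1)\\
&\le\sum_{i\le K'}\varphi^+(x_i)+DK-(K'-K)\big(\varphi^+(1)+\varphi^-(1)\big).
\end{aligned}$$

By (4) and the choice of $K'$,

$$\sum_{i>K'}\varphi^-(x_i)<\sum_{i\le K'}\varphi^+(x_i).$$

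Some profile $\pi_t$ satisfies this strict inequality too. Otherwise the reverse weak inequality would hold on the whole closed convex hull. For this $t$, the null vector $tz/c$ is a witness for $h$ at order $K'$. This proves part 1.

#### B.2 Finding a finite certificate

Let $0\le d<D$. There is $c>0$ for which (5), with $d$ in place of $D$, has no solution. The two constraints used in (6) define a compact subset of $\mathcal P_\lambda(h)\times\mathbb R$, and every constraint is closed. Hence a finite subsystem already has no solution. Let it consist of the second inequality of (5) at the points of $X\subset[1,\infty)$ and the first at the points of $Y\subset(0,1]$.

In $\mathbb R^X\times\mathbb R^Y$, put $v=\big((F(cx))_{x\in X},(-f(cy))_{y\in Y}\big)$ and consider the sets

$$\begin{aligned}
Q&=\Big\{\big((-\varphi^+(x)-d)_{x\in X},\ (\varphi^-(y))_{y\in Y}\big):\varphi\in\mathcal P_\lambda(h)\Big\},\\
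V&=\{w-\eta v:\ w\le0,\ \eta\in\mathbb R\}.
\end{aligned}$$

The set $Q$ is compact and convex. The set $V$ is a finitely generated cone, so it is closed. Infeasibility of the subsystem says that $Q\cap V=\emptyset$.

By Lemma 2.1(1), some linear functional $(\mu,\nu)$ is non-positive on $V$ and at least $\varepsilon>0$ on $Q$. The first property gives $\mu,\nu\ge0$ and

$$\sum_{x\in X}\mu_xF(cx)=\sum_{y\in Y}\nu_yf(cy). \tag{8}$$

The second gives, for all $t>0$,

$$\sum_{y\in Y}\nu_y\pi_t^-(y)-\sum_{x\in X}\mu_x\pi_t^+(x)\ge d\sum_{x\in X}\mu_x+\varepsilon. \tag{9}$$

If $\mu=0$, then (8) forces $\nu=0$, which contradicts (9). After rescaling $\mu$, $\nu$ and $\varepsilon$, we may assume $\sum_x\mu_x=1$.

#### B.3 Lower bound

For a large integer $n$, let $z$ have $\lceil n\mu_x\rceil$ entries equal to $x$ for each $x\in X$, and $\lfloor n\nu_y\rfloor$ entries equal to $y$ for each $y\in Y$. Put $K=\sum_x\lceil n\mu_x\rceil=n+O(1)$. The entries of the first kind are $K$ largest entries of $z$. Choose $\Phi$ with $\mathcal N(\Phi)=\mathbb Rz$.

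By (8) and the directions of rounding, $cz$ is a witness for $f$ at order $K$. So $k_f^\lambda(\Phi)\le K$.

For $t>0$ and an integer $m\ge K$, define

$$\Delta_t(m)=\frac{2}{H(t)+h(t)}\Big(\sum_{i>m}h(tz_i^*)-\sum_{i\le m}H(tz_i^*)\Big).$$

The bounds (4) make the rounding errors uniform in $t$. Thus (9) gives $\Delta_t(K)\ge n(d+\varepsilon)-O(1)$. For large $n$, it follows that

$$\Delta_t(K)\ge dK+1\qquad\text{for all }t>0. \tag{10}$$

For $m\ge K$ we have $z_{m+1}^*\le1$, and hence $\Delta_t(m+1)\ge\Delta_t(m)-2$. Therefore $\Delta_t(K+\lfloor dK/2\rfloor)>0$ for every $t$. By Lemma 2.2,

$$k_h^\lambda(\Phi)\ge K+\lfloor dK/2\rfloor+1>(1+d/2)K.$$

When $\lambda=0$, the witness $cz$ gives $\gamma_f(\Phi,K)\ge1$. Also $\sum_{i\le K}h_t(z_i^*)\le Kz_1^*$, so (10) gives $\gamma_h(\Phi,K)\le Kz_1^*/(Kz_1^*+1)<1$. This proves part 2.

Parts 1 and 2 give the formula for $R_\lambda$ when $D>0$. When $D=0$, it remains to show $R_\lambda\ge1$. If the null space is spanned by $(1,\dots,1)\in\mathbb R^{2K}$, then Lemma 2.2 shows that every penalty has breakdown sparsity $K$. Letting $K\to\infty$ completes the proof. ∎

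### C. Proof of Theorem 4.2

#### C.1 The set $B(f)$ determines the NSC

Fix $z$ and $K$, and let $\gamma$ be the maximum of $r_z$ on $C(f)$. The maximizers of $r_z$ are those of the continuous linear functional obtained by subtracting $\gamma$ times its denominator from its numerator. So they form a nonempty closed face $G$ of $C(f)$. Define

$$\Theta(u)=\int_1^\infty u(x)x^{-3}\,dx-\int_0^1u(x)\,dx .$$

This functional is affine, and it is continuous on $C(f)$ by dominated convergence. Members of $C(f)$ are continuous, so $u\preceq v$ and $u\ne v$ imply $\Theta(u)<\Theta(v)$.

The maximizers of $\Theta$ on $G$ form another nonempty closed face. By Lemma 2.1(2) it has an extreme point $u$, which is then extreme in $C(f)$. If $u\preceq v\in C(f)$, then $v\in G$ by Lemma 2.3, and the choice of $u$ forces $v=u$. Hence $u\in B(f)$. We conclude that $B(f)\neq\emptyset$ and

$$\gamma_f(\Phi,K)=\sup_z\max_{u\in B(f)}r_z(u). \tag{11}$$

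In particular, $B(f)=B(h)$ implies that $f$ and $h$ are equivalent.

#### C.2 The NSC determines $B(f)$

Suppose $f$ and $h$ are equivalent, and let $u\in B(f)$. We use Corollary 3.1.1(4) in both directions. There is $v\in C(h)$ with $u\preceq v$. For any such $v$ there is $u'\in C(f)$ with $v\preceq u'$, and maximality gives $u=v=u'$. So $u$ belongs to $C(h)$ and is maximal there.

Now let $u=(v_1+v_2)/2$ with $v_i\in C(h)$. Choose $u_i\in C(f)$ with $v_i\preceq u_i$. Then $u\preceq(u_1+u_2)/2$, and maximality gives equality. At each point, the differences $u_1-v_1$ and $u_2-v_2$ have the same weak sign and sum to zero. Hence $v_i=u_i\in C(f)$. Since $u$ is extreme in $C(f)$, we get $v_1=v_2=u$.

Thus $u\in B(h)$. By symmetry $B(f)=B(h)$, which proves part 1.

#### C.3 Regular penalties

Lemma 2.1(3) gives $B(f)\subset E(f)$ and $B(h)\subset E(h)$. Let $f,h$ be regular and equivalent.

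If $B(f)=B(h)$ contains a function that is not a power, that function equals both $f_t$ and $h_s$ for some $t,s>0$. Then $h(x)=h(s)f(tx/s)/f(t)$.

Otherwise $B(f)$ consists of powers. Powers are totally ordered by $\preceq$, so $B(f)=\{x^p\}$ for a single $p$. By (11), both penalties are equivalent to $l_p$.

The converse in part 2 holds because rescaling does not change the set of dilates.

For part 3, suppose $f$ is equivalent to $l_p$. Then $p=L_\psi$ by Corollary 4.1.1, and $x^p\in B(f)\subset E(f)$. By (3), the set $E(f)$ consists of the dilates together with $x^{p_0}$ and $x^{p_\infty}$. If $x^p$ is a dilate, then $\psi$ is identically $p$. In every case $p\in\{p_0,p_\infty\}$, so $L_\psi=p_0\vee p_\infty$.

Conversely, this equality and (3) give $g(y)=y^{L_\psi}$ for $y\ge1$, and Corollary 4.1.1 applies. ∎

### D. Proofs of Theorem 5.1 and Corollary 5.1.1

By (3), a penalty with non-increasing elasticity satisfies $f_s\preceq f_t$ whenever $s\ge t$.

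#### D.1 Sufficiency of the crossing condition

Assume statement 3, and let $z$ be a witness for $f$ at order $K$. If $c=z_K^*>\lambda$, then (2) reads

$$\sum_{i\le K}f_c(z_i^*/c)\ge\sum_{i>K}f_c(z_i^*/c).$$

Since $f_c\preceq f_\lambda$, the same inequality holds with $f_\lambda$ in place of $f_c$. Thus $\lambda z/c$ is also a witness, and we may assume $z_K^*\le\lambda$.

Normalize so that $f(\lambda)=h(\lambda)$. Statement 3 gives $f\ge h$ on $[0,\lambda]$ and $F\le H$ on $[0,\infty)$. Hence $z$ is a witness for $h$ at order $K$. This proves statement 1, using no assumption on $h$ beyond its being a penalty.

Statement 1 implies statement 2 because $R_\lambda\ge1$ always.

#### D.2 Necessity of the crossing condition

Assume statement 2. Take $\varphi$ and $\eta$ satisfying (5) with $c=\lambda$ and $D=0$. By (4),

$$1\le\varphi^-(1)\le\eta f(\lambda)\le\varphi^+(1)\le1.$$

So $\varphi^\pm(1)=1$. Moreover $\varphi^-\le f_\lambda$ on $(0,1]$, and $f_\lambda\le\varphi^+$ on $[1,\infty)$. It remains to prove $\varphi^-\ge h_\lambda$ and $\varphi^+\le h_\lambda$ on these intervals.

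First let $0<x\le1$. We claim that

$$h(tx)\ge h_\lambda(x)H(t)\qquad\text{for all }t>0. \tag{12}$$

For $t\ge\lambda$, this follows from $h_t\preceq h_\lambda$. For $t<\lambda$, concavity and (1) give $h(tx)\ge(t/\lambda)h(\lambda x)\ge h_\lambda(x)H(t)$. Thus $\pi_t^-(x)\ge h_\lambda(x)\pi_t^+(1)$ for all $t$. Passing to the closed convex hull gives $\varphi^-(x)\ge h_\lambda(x)$.

Next let $x\ge1$ and $\varepsilon>0$. By continuity, choose $t_0\in(0,\lambda)$ with $h(\lambda x)/h(t_0)\le h_\lambda(x)+\varepsilon$. Then

$$H(tx)\le h(tx)\le(h_\lambda(x)+\varepsilon)h(t)\qquad\text{for }t\ge t_0.$$

Here we use the monotonicity of $h$ for $t\le\lambda$, and $h_t\preceq h_\lambda$ for $t\ge\lambda$.

Since $h$ is concave and not linear on $[0,\lambda]$, it lies strictly above its chord at $t_0$. So $\theta=t_0h(\lambda)/(\lambda h(t_0))<1$. For $t\le t_0$, inequality (1) gives $H(t)\le\theta\,t\,h(t_0)/t_0\le\theta h(t)$. Therefore

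$$H(tx)\le xh(t)\le\frac{x}{1-\theta}\big(h(t)-H(t)\big)\qquad\text{for }t\le t_0.$$

Combining the two ranges, we obtain for every $t>0$

$$\pi_t^+(x)\le(h_\lambda(x)+\varepsilon)\,\pi_t^-(1)+\frac{x}{1-\theta}\big(\pi_t^-(1)-\pi_t^+(1)\big).$$

This linear inequality passes to $\varphi$ and gives $\varphi^+(x)\le h_\lambda(x)+\varepsilon$. Letting $\varepsilon\downarrow0$ proves statement 3. ∎

#### D.3 The three functions of Corollary 5.1.1

With $u=x^p$, the three elasticities are

$$p,\qquad \frac{pu}{(1+u)\ln(1+u)},\qquad \frac{pu}{e^u-1}.$$

They are non-increasing, since both denominators are convex in $u$ and vanish at $0$. Comparing derivatives gives $u\le(1+u)\ln(1+u)\le e^u-1$. By (3), $f^c_\lambda\preceq f^b_\lambda\preceq f^a_\lambda$. Theorem 5.1 now gives the two inequalities.

Let $(f,h)$ be $(f^a,f^b)$ or $(f^b,f^c)$. For $0<s<\lambda$, let the null space be spanned by a vector with one entry $\lambda$ and $m=\lfloor f(\lambda)/f(s)\rfloor$ entries $s$. Then $k_f^\lambda=1$.

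By (12), $H(t\lambda)\le h(ts)h(\lambda)/h(s)$ for all $t>0$. Also $H(ts)\le h(ts)$. Hence $h$ has no witness at order $1+j$ whenever

$$2j<m-h(\lambda)/h(s).$$

As $s\downarrow0$, both $f(s)$ and $h(s)$ are asymptotic to $s^p$, while $f(\lambda)>h(\lambda)$. The right side therefore tends to infinity. ∎

### E. Proof of Proposition 6.1

Put $\sigma=x/(1+x)$. The elasticity of $f$ is $\psi=\frac12+\sigma/A\in[\frac12,\frac34]$, and

$$|x\psi'|=\big|\sigma(1-\sigma)/A-\sigma^2/A^2\big|\le\tfrac1{16}.$$

The elasticity of $h$ is $\psi(1/x)$ and obeys the same bounds. By (7), both functions are increasing and concave. Since $h(ty)/h(t)=f(1/t)/f(1/(ty))$, their scale functions agree. Below we use

$$4+(s\vee0)\le A(e^s)\le5+(s\vee0).$$

**The rate $R_0(f,h)$.** Suppose $D$ is admissible for $(f,h)$. Then (5) with $c=1$ gives $\varphi\in C(h)$ with $\varphi(x)\ge f(x)/f(1)-D$ for $x\ge1$. Consider the continuous affine functional

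$$I_n(u)=\int_1^ne^{-r/2}u(e^r)\,\frac{dr}{r^2}.$$

The lower bound on $\varphi$ gives $I_n(\varphi)\ge\frac15\ln n-D$.

For $t=e^{-\tau}$ we have $e^{-r/2}h_t(e^r)=A(e^\tau)/A(e^{\tau-r})$. If $\tau\le2$, this ratio is at most $7/4$. If $\tau>2$, it is at most $2$ for $r\le\tau/2$ and at most $(5+\tau)/4$ for $r>\tau/2$, so $I_n(h_t)\le2+(5+\tau)/(2\tau)$. In both cases $I_n(h_t)\le4$. Hence $I_n(\varphi)\le4$, which is a contradiction for large $n$.

**The rate $R_0(h,f)$.** Suppose $D$ is admissible for $(h,f)$. Then (5) with $c=1$ gives $\eta h(1)\le1+D$. So some $\varphi\in C(f)$ satisfies $\varphi(x)\le(1+D)h(x)/h(1)$ on $(0,1]$. Put $V_r(u)=e^{r/2}u(e^{-r})$. Then $rV_r(\varphi)\le5(1+D)$ for $r>0$, and so

$$nV_n(\varphi)+n^2V_{n^2}(\varphi)\le10(1+D).$$

For $t=e^\tau$ we have $V_r(f_t)=A(e^{\tau-r})/A(e^\tau)$. Let $n\ge1$. If $\tau\ge2n$, then $V_n(f_t)\ge1/2$. If $\tau<2n$, then $V_{n^2}(f_t)\ge4/(5+2n)\ge1/(2n)$. Thus $nV_n+n^2V_{n^2}\ge n/2$ on all dilates of $f$, and therefore on $C(f)$. This is again a contradiction for large $n$.

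Both defects are infinite, and Theorem 3.1 completes the proof. ∎
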